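# The Label Complexity of Estimating the Best Lipschitz Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner can estimate the error of the best $L$-Lipschitz function on $[0,1]^d$ to within $\varepsilon$ from a number of labels that does not depend on $L$, as shown by Backurs, Blum and Gupta [COLT, 2020]. Their bound has the form $(d/\varepsilon)^{O(d)}$. It has remained open whether the dimension must appear in the exponent when unlabeled data are free and queries are adaptive.

We show that it must, and we determine the exponent up to an additive constant. For every fixed $d\ge 6$ and all $L\ge1$, the label complexity is $(\min\{L,1/\varepsilon\}/\varepsilon)^d$, up to a power of $1/\varepsilon$ that depends on neither $d$ nor $L$. The same lower bound holds for active local learning. The proof hides a bit from adaptive queries in a string that a minimum cut can decode, and then realizes this cut problem geometrically at two scales.

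## 1 Introduction

A growing body of work asks whether the quality of the best predictor in a class can be assessed with fewer labels than it takes to find that predictor, see e.g. [3, 8, 14]. The savings can be large when the learner may inspect many unlabeled points and choose which of them to label.

Backurs, Blum and Gupta [2] obtained such savings for Lipschitz regression. Learning an $L$-Lipschitz function on $[0,1]^d$ takes roughly $(L/\varepsilon)^d$ labels. They cut the cube into boxes that can be fitted independently, and then solve only a few of the boxes. This estimates the optimal error, under any distribution, with a number of labels independent of $L$. It also gives a *local learner*, which evaluates a near-optimal function at one point without constructing the rest of it.

However, each box costs at least $\varepsilon^{-2d}$ labels in their method, and it is not clear that this expense is needed. Testing the Lipschitz property on a grid takes only $O(d/\varepsilon)$ queries [7]. The usual arguments for a curse of dimensionality rely on random samples rarely falling close together, and an active learner simply queries nearby points. To our knowledge, nothing has ruled out a bound of the form $C_d\,\mathrm{poly}(1/\varepsilon)$.

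**Our contribution.** We determine the label complexity up to a factor $\varepsilon^{-O(1)}$ whose exponent is an absolute constant. Specifically, we prove that

1. for $L=1$, estimation takes $\varepsilon^{-d\pm O(1)}$ labels, so adaptive queries improve the exponent of passive sampling by at most a constant;
2. for $L\ge1/\varepsilon$, it takes $\varepsilon^{-2d\pm O(1)}$ labels, so the cost per box in [2] is essentially unavoidable;
3. the same lower bounds hold for local learning.

These bounds are stated in Section 3, where we also compare them with earlier work. They hold even if the learner is told the distribution of the unlabeled data.

Section 4 contains the combinatorial core. We construct a known network with hidden terminal capacities, whose minimum cut cannot be estimated without a nearly linear number of queries. In Section 5 we turn such networks into regression problems. Gottlieb, Kontorovich and Krauthgamer [11] identified the best Lipschitz classifier with a minimum vertex cover of a bipartite graph of conflicting points. We use this correspondence in the opposite direction, arranging points so that the conflicting pairs form a prescribed bipartite graph.

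## 2 Definitions and notation

**Notation.** We write $[n]=\{1,\dots,n\}$. For a bit string $m$, we let $m^\pm=(m,\mathbf 1-m)$ be the string followed by its complement. Implied constants may depend on $d$ and on other parameters declared fixed, and $\tilde O$ also hides polylogarithmic factors. A probability is *negligible* if it is smaller than every inverse polynomial in the size parameter.

**Lipschitz functions.** All distances are in the $\ell_\infty$ norm. Let $\mathcal F_L$ be the class of $L$-Lipschitz functions $[0,1]^d\to[0,1]$. An $L$-Lipschitz function from a subset of the cube to $[0,1]$ extends to a member of $\mathcal F_L$, by McShane's theorem [15] and truncation.

**Learning.** For a distribution of $(X,Y)$ on $[0,1]^d\times[0,1]$, define
$$\mathrm{err}(f)=\mathbb E|f(X)-Y|,\qquad \mathrm{opt}=\inf_{f\in\mathcal F_L}\mathrm{err}(f).$$
An *estimator* knows the law of $X$. It adaptively chooses points $x$ and receives, for each, an independent draw from the law of $Y$ given $X=x$. Any algorithm that requests labels from an unlabeled pool, of whatever size, can be run in this model. Let $Q_d(L,\varepsilon)$ be the least number of queries that suffices, for every distribution, to estimate $\mathrm{opt}$ within $\varepsilon$ with probability $2/3$.

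A *local learner* receives a point $x$, makes queries, and returns $h(x)$. The function $h$ may depend on the labels and on internal randomness, but not on $x$. With probability $3/4$ it must satisfy $h\in\mathcal F_L$ and $\mathrm{err}(h)\le\mathrm{opt}+\varepsilon$.

**Energies.** An *energy* in $M$ variables is a function on $[0,1]^M$ of the form
$$E(\varphi)=c+\sum_x u_x\varphi_x+\sum_{xy}w_{xy}|\varphi_x-\varphi_y|,\qquad w_{xy}>0,\tag{1}$$
where the last sum runs over the edges of a graph. Minimizing $E$ is a minimum cut problem. Since $E(\varphi)=\int_0^1E(\mathbf 1[\varphi>t])\,dt$, the minimum is attained at a Boolean point. On Boolean points, energies are exactly the multilinear quadratic polynomials with nonpositive quadratic coefficients.

The energy has *width* at most $W$ if all degrees are at most $W$, $|c|\le WM$, and $|u_x|+\sum_yw_{xy}\le W$ for every $x$.

**Encodings.** A *random encoding* of a string $m$ is a random string whose law depends on $m$. A *simulator* answers adaptive queries to the encoding with exactly the correct joint law, using its own coins and queries to $m$.

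We will use the following form of the Chernoff bound.

**Lemma 1.** *Toss independent coins of bias $\theta$. Except with probability negligible in $n$, for all $j\le n^{O(1)}$ the number of heads among the first $j$ coins lies between $\theta j/2-\log^2n$ and $2\theta j+\log^2n$.*

The lemma applies to coins read in an adaptive order, provided that each is chosen before its value is seen.

## 3 Label complexity bounds

Our main result is the following.

**Theorem 2.** *Fix $d\ge6$ and $\alpha>0$. There is an $\varepsilon_0>0$ such that for all $\varepsilon<\varepsilon_0$ and all $L\ge1$, with $\Lambda=\min\{L,1/\varepsilon\}$,*
$$\Lambda^{d-3}\,\varepsilon^{-(d-5)+\alpha}\;\le\;Q_d(L,\varepsilon)\;\le\;O\big(\Lambda^d\varepsilon^{-d-4}\big).$$

The lower bound is proved in Sections 4 and 5. The upper bound uses the method of [2], and we recall it for completeness.

*Proof of the upper bound.* On a cube of side $a\ge1/L$, the $[0,1]$-valued $L$-Lipschitz functions have a uniform $\varepsilon$-cover of log-cardinality $O((La/\varepsilon)^d)$ [12]. Hence $O(\varepsilon^{-2}(La/\varepsilon)^d)$ labeled samples estimate the optimum on that cube within $O(\varepsilon)$, with failure probability at most $\varepsilon^3$. Taking $a=1$ handles $L\le1/\varepsilon$.

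For larger $L$, take a randomly shifted grid of period $a=1/(\varepsilon L)$, and remove from each cell the points within $1/L$ of its upper faces. The removed mass is at most $10d\varepsilon$ with probability $9/10$. The remaining boxes are $1/L$ apart, so $L$-Lipschitz functions from the boxes to $[0,1]$ extend jointly to a member of $\mathcal F_L$. Thus $\mathrm{opt}$ is within $10d\varepsilon$ of the mass-weighted sum of the optima of the boxes. Sampling $O(\varepsilon^{-2})$ boxes estimates this sum within $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 3.** *Under the hypotheses of Theorem 2, every local learner needs $\Omega(\Lambda^{d-3}\varepsilon^{-(d-7)+\alpha})-1$ labels per prediction.*

*Proof.* Its average loss on $O(\varepsilon^{-2})$ fresh labeled points estimates $\mathrm{opt}$ within $2\varepsilon$ with probability $2/3$. ∎

### 3.1 Comparison with previous upper bounds

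The two sides of Theorem 2 differ by a factor $O(\varepsilon^{-12-\alpha})$ in every dimension. Up to this factor, empirical risk minimization on random samples is optimal for $L\le1/\varepsilon$, and the partition method of [2] is optimal for larger $L$.

The theorem concerns the distribution-free setting of [2], with $d$ fixed and $\varepsilon$ small. We do not determine the additive constant in the exponent, nor the complexity when $\varepsilon$ is fixed and $d$ grows.

### 3.2 Comparison with previous lower bounds

We know of no earlier lower bound for this problem whose exponent grows with $d$. Bounds for the related problem of estimating the Wasserstein distance [16] assume passive samples. Those for tolerant monotonicity testing in [9] assume nonadaptive queries. Those for Lipschitz filters [1] concern pointwise reconstruction and do not apply to estimating a single number.

The closest techniques are those of Behnezhad, Roghani and Rubinstein for matchings in an unknown graph. From [4] we take the idea of making informative edges rare and spoiling long walks with a few misleading vertices. From [5] we take the idea of recursing to defeat algorithms that can find cycles. Their theorems do not apply directly, because our learner knows all distances and only the labels are hidden. We therefore give a different construction with its own analysis. The fact that an exploration learns nothing until it closes a cycle goes back to Goldreich and Ron [10].

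## 4 Hiding a bit in a minimum cut

In this section we construct an energy whose minimum reveals a bit that adaptive queries do not.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $\delta>0$ and an integer $S_0$ such that the following holds for every sufficiently large $S_0$-th power $N$. There exist an energy $E$ in at most $N^{1+\gamma}$ variables, with distinguished variables $y_1,\dots,y_\ell$, a number $1\le\kappa\le N^\gamma$, and a random encoding of a bit $b$ as a string $z\in\{0,1\}^\ell$ with exactly $\ell/2$ ones, for which*
$$E_z=E+\kappa\sum_iz_i(1-y_i)$$
*has these properties:*

*(a) $E$ and every $E_z$ have width at most $N^\gamma$.*

*(b) Except with negligible probability, $bN\le\min E_z\le bN+N^{1-\delta}$.*

*(c) There is a simulator that, with probability at least $1-N^{-\delta}$, answers the first $N^{1-\gamma}$ queries of any algorithm without reading $b$.*

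We first give a single encoding step, which turns a message into a key and a table. We then improve it twice, by encoding the key and then by encoding everything.

**Lemma 5.** *Fix $S\ge3$, and let $n=B^S$ with $B$ a large integer. There is a random encoding of $m\in\{0,1\}^n$ as a key $\sigma\in\{0,1\}^n$ and a table $\tau$ of $O(nB^{10})$ bits. There is also a fixed energy $D$, with $O(nB^{10})$ variables and width $\tilde O(B^9)$, whose variables include inputs $y$ and outputs $x$. For some $1\le\chi=\tilde O(1)$ and every $m$:*

*(a) Except with negligible probability, every Boolean assignment satisfies*
$$D\ge\|x-m^\pm\|_1-\chi\,\|y-(\sigma,\tau)^\pm\|_1,\tag{2}$$
*and some Boolean assignment with $x=m^\pm$ and $y=(\sigma,\tau)^\pm$ has $D\le\tilde O(n/B^2)$.*

*(b) There is a simulator with the following guarantee. Given at most $Q$ table queries and $q=\tilde O(Q)$ key queries, where $1\le Q\le n$, it reads $\tilde O(q/B+Q^2/n+1)$ bits of $m$, except with negligible probability. If $Q=\tilde O(1)$, then with probability $1-\tilde O(B^{-3})$ it reads none.*

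**Description of the encoding.** There are $n$ *left sites* $u\in[B]^S$, which index $\sigma$. There are $2n$ *right sites* $v\in[B]^S\times\{0,1\}$, which index $m^\pm$.

A *route* consists of a lane in $[B^9]$, a word in $[B]^{3S}$, and a bit. It starts at the left site given by the first $S$ digits of its word. For $i=0,\dots,2S$ it then visits the *position* given by its lane, the index $i$, and digits $i+1,\dots,i+S$. It ends at the right site given by its last $S$ digits and its bit. A *link* is a pair of consecutive stops of some route.

Each position lies on $2n^2$ routes. Among these routes, the left site is equidistributed if $i\ge S$, and the right site is equidistributed if $i\le S$, as in two-phase routing [17].

Make the following independent choices.

- *Select* each route with probability $\theta=\log^2n/(B^6n^2)$.
- *Mark* each selected route with probability $B^{-3}$.
- *Scramble* each right site with probability $B^{-2}$.
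- Draw uniform bits $\sigma_u$ and $\rho_v$ for all left and right sites.

A selected route $e$ from $u$ to $v$ is *noisy* if $v$ is scrambled, or if $e$ is marked and $m^\pm_v=1$. Otherwise it is *clean*. Its *twist* $c_e$ equals $\sigma_u\oplus\rho_v$ if it is clean, and is an independent uniform bit if it is noisy.

We say that $e$ carries $c_e$ on its last link and $0$ on its other links. For each link $a$ and bit $c$, the table entry $\tau(a,c)$ is $1$ exactly when some selected route carries $c$ on $a$. The table has $O(nB^{10})$ entries.

**Description of the energy.** Every site and position $p$ has two variables $r(p,0)$ and $r(p,1)$. At a left site $u$, these are the inputs intended to equal $1-\sigma_u$ and $\sigma_u$. Each table entry $\tau(a,c)$ has two inputs $t,\bar t$, intended to equal that entry and its complement.

For each link $a=(p,p')$ and bits $c,j$, introduce a new variable $h$ and the *gate*
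$$P=h(2-t-r-r')+(1-\bar t\,)\,r,\qquad r=r(p,j),\quad r'=r(p',j\oplus c).$$
The first term is the standard quadratic representation of a cubic monomial [13]. On Boolean points we always have $P\ge-1$. When $\bar t=1-t$, we have $\min_hP=t\,r(1-r')$.

For each right site $v$, let
$$\psi_v=3x_v+2(1-x_v)\big(r(v,0)+r(v,1)\big).$$
With $C_0=5\log^2n$, define
$$D=4C_0\sum P+\sum_v\psi_v-5n.$$
All quadratic coefficients are nonpositive, so $D$ is an energy. Each variable occurs in $O(B^9)$ gates, which gives the stated width.

*Proof of Lemma 5(a).* A right site lies on $\log^2n$ marked routes in expectation, a left site on $2\log^2n$, and a position on fewer. Say that a route $e$ from $u$ *delivers* the bit $\sigma_u\oplus c_e$. Except with negligible probability, three things hold:

- no site or position lies on more than $C_0$ marked routes;
- every right site lies on a marked route;
- whenever $m^\pm_v=1$, the marked routes into $v$ deliver both bits.

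Fix a Boolean assignment with $\omega$ wrong inputs. At most $2\omega$ gates have a wrong $t$ or $\bar t$. Let $\omega'$ count the other gates at which $t\,r(1-r')=1$. Then $\sum P\ge\omega'-2\omega$.

Call a marked route *broken* if its left site has a wrong input, or if one of its links has a gate of either of these two kinds. At most $C_0(\omega'+3\omega)$ marked routes are broken. Along an unbroken marked route the value $1$ propagates from $r(u,\sigma_u)$, so $r(v,j)=1$ for the bit $j$ that the route delivers.

Suppose no broken route ends at $v$. Then $r(v,0)+r(v,1)\ge1+m_v^\pm$, and checking both values of $x_v$ gives
$$\psi_v\ge2+m^\pm_v+|x_v-m^\pm_v|.$$
At any other right site this inequality fails by at most $4$. Since $\sum_v(2+m^\pm_v)=5n$,
$$D\ge4C_0(\omega'-2\omega)+\|x-m^\pm\|_1-4C_0(\omega'+3\omega).$$
This is (2) with $\chi=20C_0$.

We now build the assignment of small energy. Go through the routes in a fixed order, and *drop* a selected route if it shares a position with an earlier selected route. By Lemma 1, $\tilde O(nB^3)$ routes are selected. So $\tilde O(n^3B^3)$ selection coins are tossed for routes that meet an earlier selected route. By Lemma 1 again, $\tilde O(n/B^3)$ routes are dropped and $\tilde O(n/B^2)$ sites are scrambled.

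Give the inputs and outputs their intended values. For each selected, undropped route from $u$, set $r(p,\sigma_u)=1$ at its positions $p$. Set all other position variables to $0$. Set $r(v,\rho_v)=1$, and set the other variable at $v$ to $1$ exactly when $v$ is scrambled or $m^\pm_v=1$. Choose each $h$ optimally.

A gate is now nonzero only if it lies on a dropped route, and then it equals $1$. Also, $\psi_v=2+m^\pm_v$ except at scrambled sites, where the excess is at most $2$. Hence $D\le\tilde O(n/B^2)$. ∎

*Proof of Lemma 5(b).* The simulator tosses the selection, marking and scrambling coins only when it needs them. It maintains a multigraph $H$ on the sites and one extra *ground* vertex.

A key query at $u$ adds a clean edge from $u$ to the ground, labeled $\sigma_u$. For a table query, the simulator takes a position of the queried link and tosses all remaining selection coins of routes through it. Each selected route $e$ is added as an edge labeled $c_e$. These labels determine the answers, so it suffices to generate them correctly.

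Condition on $m$ and on all coins of the three kinds. A clean edge is labeled by the sum modulo $2$ of the bits at its ends, where the ground has bit $0$. If a new edge closes a cycle of clean edges, its label is therefore the sum of the other labels on that cycle. Otherwise its label is uniform given the earlier ones. This is clear for a noisy edge. For a clean edge, one of the two clean components that it joins avoids the ground, and flipping all bits in that component changes only the new label.

To decide between these cases, the simulator repeats the following as long as some cycle through the new edge has no edge known to be noisy.

1. Read the scrambling coins along that cycle, stopping at the first scrambled site.
2. If there is none, read the marks of the routes on the cycle, and read $m^\pm_v$ at the end $v$ of each marked route.
3. If the cycle has turned out to be clean, use it and stop.

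Every unsuccessful pass discovers a noisy edge, so the procedure terminates. The simulation is exact, and it remains to count the bits of $m$ that it reads. We use Lemma 1 throughout.

Let $\nu$ be the final dimension of the cycle space of $H$. Since $2n^2\theta\le1$, the graph has $\tilde O(Q)$ edges, and so $\tilde O(Q)$ non-isolated vertices. A route can increase $\nu$ only if both its ends are non-isolated when its coin is tossed. By equidistribution, this holds for at most an $\tilde O(Q/n)$ fraction of the routes through any position. Hence
$$\nu\le q+\tilde O(Q^2/n+1).$$

Each scrambled site is discovered on a cycle that avoids all scrambled sites discovered earlier. These cycles are linearly independent, so at most $\nu$ scrambling coins show heads. The number $g$ of scrambling coins read is therefore at most $2B^2(\nu+\log^2n)$.

Let $H'$ be the union of the cycles on which marks are read, and let $e'$ be its number of edges. Every edge has exactly one left end, and every left site in $H'$ has degree at least $2$. So $H'$ has at most $e'/2$ left sites, and it has at most $g+1$ other vertices. It follows that $e'\le e'/2+g+\nu$.

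Thus at most $2(g+\nu)=\tilde O(B^2(\nu+1))$ marking coins are read, and $\tilde O(\nu/B+1)$ of them show heads. Each bit read from $m$ is accounted for by one of these heads, which proves the first claim. If $Q=\tilde O(1)$, then $H$ has $\tilde O(1)$ edges, so only $\tilde O(1)$ marking coins are read. This proves the second claim. ∎

**First improvement.** We now remove the term $q/B$. Apply Lemma 5 to $m$, then to the resulting key, and so on, $S$ times in all, with fresh randomness each time. Keep the $S$ tables and the last key, and call this encoding a *round*. Its length is $O(nB^{10})$.

The simulators compose, with the message queries of each step serving as the key queries of the step before it. If the round receives $Q\le n$ queries, then except with negligible probability the number of bits read from $m$ is
$$\tilde O(Q/B^S+Q^2/n+1)=\tilde O(Q^2/n+1).\tag{3}$$

**Final improvement.** By (3), a round essentially squares the ratio $Q/n$. A constant number of rounds therefore suffices.

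*Proof of Theorem 4.* Choose $r$ with $2^{r-1}\gamma\ge1$. Let $S_0\ge12^r/\gamma$ be a multiple of $12^r$, and put $\delta=1/(2S_0)$. Write $N=B_1^{S_0}$, and define $B_{i+1}=B_i^{12}$ and $n_i=NB_i$. Then $n_i$ is a fixed power of $B_i$ for $i\le r$, and $B_{r+1}\le N^\gamma$.

The first message is $N$ copies of $b$, padded with zeros to length $n_1$. Round $i$ encodes its message with base $B_i$. The result has length $O(NB_i^{11})\le n_{i+1}$, and after padding it becomes the next message. Let $z=w^\pm$, where $w$ is the result of round $r$.

By (3), $N^{1-\gamma}$ queries to $z$ become $\tilde O(N^{1-2^j\gamma}+1)$ queries after passing through $j$ rounds. So round $1$ receives $\tilde O(1)$ queries. The last sentence of Lemma 5(b), applied to its first step, gives (c).

Number all the steps $1,\dots,J$ in the order in which they were applied, so that $J$ is a constant. Let $D_j$ be their energies, and let $\chi$ be the largest of their constants. Whenever a bit produced by one step is part of the message of a later step, identify the corresponding inputs and outputs. The remaining inputs $y$ correspond to $z$. Let $x_1,\dots,x_N$ be the outputs of step $1$ that correspond to the copies of $b$, and set
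$$E_z=\sum_{j=1}^J\chi^{j-1}D_j+\chi^J\|y-z\|_1+\sum_{i=1}^Nx_i .$$
Since $\|y-z\|_1=\sum_iy_i-\ell/2+2\sum_iz_i(1-y_i)$, this has the required form with $\kappa=2\chi^J$. It has $O(NB_r^{11})$ variables and width $\tilde O(B_r^9)$, which gives (a).

For (b), apply (2) to every step. A wrong input of step $j$ subtracts at most $\chi^j$, and a later term adds at least $\chi^j$ for the same variable. Hence, on Boolean points,
$$E_z\ge\sum_{i\le N}\big(|x_i-b|+x_i\big)\ge bN.$$
The small-energy assignments of Lemma 5(a) agree on shared variables. Together they give $E_z\le bN+\tilde O(N/B_1)\le bN+N^{1-\delta}$. ∎

## 5 From cuts to Lipschitz regression

In this section we prove the lower bound of Theorem 2. We use Theorem 4 twice. An *outer* copy is drawn at a coarse scale, and each bit of its string is hidden again by an *inner* copy drawn at a fine scale. A Lipschitz function has little room to vary inside a fine drawing, so we place many identical inner copies in series and let their effects add up.

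We will need two lemmas on drawing graphs.

**Lemma 6.** *Let $G$ be a bipartite graph with at most $R^p$ vertices on each side and maximum degree at most $R$. Replace each edge by a path of $T=6p+5$ edges, giving layers $V_0,\dots,V_T$. Then there are addresses $a(x)\in[R]^{p+2}$, distinct within each layer, and coordinates $j_1,\dots,j_T$, such that $x\in V_{i-1}$ and $y\in V_i$ are adjacent if and only if $a(x)$ and $a(y)$ agree outside coordinate $j_i$.*

*Proof.* Every permutation of $[R]^{p+1}$ is a composition of $2p+1$ permutations, each of which changes only one coordinate [6]. To see this, join the last $p$ coordinates of each element to those of its image. The resulting bipartite multigraph is $R$-regular, so by König's theorem it has a proper edge coloring with $R$ colors. Change the first coordinate to the color, recurse within each color, and then correct the first coordinate.

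Name the vertices on each side of $G$ by distinct elements of $[R]^p$, and number the edges at each vertex. Every edge then has a left name and a right name in $[R]^{p+1}$. The map from left names to right names extends to a permutation, which we factor as above.

A vertex of $G$ gets the address $(\text{name},1,1)$. The first move along a path writes the edge's number into coordinate $p+1$. Each factor of the permutation then takes three moves: write the new value into coordinate $p+2$, copy it to its destination, and reset coordinate $p+2$ to $1$. The last move resets coordinate $p+1$.

In the first and last moves, the unchanged coordinates identify the endpoint. In all other moves they identify the edge. ∎

**Lemma 7.** *In Lemma 6, let $p=d-5$ and $s=1/(4dR)$. The vertices can be mapped into $[-3/4,3/4]^{d-1}$ so that*

- *adjacent vertices are at distance $1$;*
- *non-adjacent vertices in consecutive layers are at distance at least $1+s$;*
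- *distinct vertices in the same layer are at distance at least $s$.*

*Proof.* Extend each address by two checksum coordinates, one for odd $i$ and one for even $i$, to obtain $\tilde a(x)\in\mathbb Z^{d-1}$. Let $I_i$ consist of the address coordinates other than $j_i$, together with the checksum coordinate for $i$.

Choose $o_0\in\{\pm1/2\}^{d-1}$, and obtain $o_i$ from $o_{i-1}$ by reversing the signs on $I_i$. Then $v_i=o_i-o_{i-1}$ has entries $\pm1$ on $I_i$ and $0$ elsewhere. For $x\in V_{i-1}\cup V_i$, define the checksum for $i$ by $\langle v_i,\tilde a(x)\rangle=0$. Set unused checksums to $0$. All entries of $\tilde a(x)$ have absolute value at most $dR$.

Map $x\in V_i$ to $o_i+s\,\tilde a(x)$. For $x\in V_{i-1}$ and $y\in V_i$, the images differ by at most $1/2$ outside $I_i$. If $x$ and $y$ are adjacent, then $\Delta=\tilde a(y)-\tilde a(x)$ vanishes on $I_i$, and the distance is $1$. Otherwise $\Delta$ is nonzero on $I_i$ and orthogonal to $v_i$. Some coordinate $j$ then has $(v_i)_j\Delta_j\ge1$, and the distance is at least $1+s$. The last property holds because addresses within a layer are distinct. ∎

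**Parameters.** Fix a small $\gamma<1/(10d)$, and let $\delta$ be given by Theorem 4. Put $\gamma'=\min\{\gamma,\delta/(10d)\}$, and let $\delta'$ be the corresponding constant. Define
$$R=\lfloor\varepsilon^{-1/(1+7d\gamma)}\rfloor,\qquad k=\big\lceil\max\{\min\{L,R\},R^\gamma\}\big\rceil,\qquad s=\frac1{4dR},\qquad A=ks\le1 .$$

For the inner energy $E$, apply Theorem 4 with $\gamma$ and the largest admissible $N$ such that $N^{1+\gamma}\le R^{d-5}$. For the outer energy $E'$, apply it with $\gamma'$ and the largest admissible size $K$ such that $K^{1+2\gamma'}\le k^{d-3}$, and write $\kappa'$ for the resulting coefficient.

As $\varepsilon\to0$, both $N$ and $K$ tend to infinity, uniformly in $L$. Moreover $K\le N^{2d}$, so
$$K^{2\gamma'}N^{-\delta}=o(1).\tag{4}$$

Encode a bit $b$ as $z$ by the outer encoding. Then encode each $z_i$ independently as $z^{(i)}$ by the inner encoding.

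**The point set.** We build a graph in $\mathbb R^d$ that does not depend on these strings. The first coordinate of each point is an integer, its *level*. Adjacent points lie on consecutive levels and are at distance exactly $1$.

*The outer drawing.* Take the vertex–edge incidence graph of $E'$, and apply Lemma 6 with $k$ in place of $R$ and $p=d-3$. Place $x\in V_i$ at $(4ki,4a(x))$, so that the variables of $E'$ lie on level $0$. Replace each edge by a straight path of $4k$ equal steps. The part between $V_{i-1}$ and $V_i$ is called *stage* $i$.

*Blocks.* Form a bipartite graph with two copies $x,x'$ of each variable of $E$. It has the edges $xx'$, and one edge $xy'$ for each edge $xy$ of $E$. Draw it by Lemma 7, with its layers on consecutive levels. On the level before it, add a point $\mathrm{hi}$ adjacent to every $x$. On the level after it, add a point $\mathrm{lo}$ adjacent to every $x'$. Both points lie on the axis of the drawing, where the last $d-1$ coordinates vanish. This is a *block*.

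*Chains.* For each distinguished variable $y_i$ of $E'$, place $k$ blocks one after another along the line through $y_i$ parallel to the first axis. Make $\mathrm{lo}_j$ adjacent to $\mathrm{hi}_{j+1}$, and identify $\mathrm{lo}_k$ with $y_i$. This is *chain* $i$. Its other points lie on negative levels.

The whole graph fits in a cube of side $Ck$, where $C$ depends only on $d$.

Let $f_0=1$ on even levels and $f_0=0$ on odd levels. Call an assignment $\varphi$ of values in $[0,1]$ to the points *monotone* if, on every edge, its value at the even end is at most its value at the odd end. Since $T$ is odd, the points $x$ and $\mathrm{lo}$ of a block are even, while $x'$ and $\mathrm{hi}$ are odd. Writing $\mathrm{hi}$ and $\mathrm{lo}$ also for the values at those points, monotonicity implies
$$\varphi_x\le\mathrm{hi},\qquad\mathrm{lo}\le\varphi_{x'}.\tag{5}$$

**The total energy.** Write $E_{z^{(i)}}$ in the form (1). Give each block of chain $i$ the energy
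$$\Psi=c(\mathrm{hi}-\mathrm{lo})+\sum_xu_x(\varphi_x-\mathrm{lo})+\sum_{xy}w_{xy}|\varphi_x-\varphi_{y'}|+2N^\gamma\sum_x|\varphi_x-\varphi_{x'}|.$$
Then define
$$\Phi_i=N(1-\mathrm{hi}_1)+\sum_{j\le k}\Psi_j+N\sum_{j<k}|\mathrm{lo}_j-\mathrm{hi}_{j+1}|,\qquad\Phi=\frac N{\kappa'}E'+\sum_i\Phi_i .$$
Wherever an edge has been drawn as a path, replace its absolute difference by the sum of the absolute differences along that path.

**Claim 8.** *Suppose the bounds of Theorem 4(b) hold for $z$ and for every $z^{(i)}$.*

*(a) If $b=1$, every monotone $\varphi$ has $\Phi(\varphi)\ge NK/\kappa'$.*

*(b) If $b=0$, there is a monotone $\varphi$ with $\Phi(\varphi)\le NK/(2\kappa')$ for which $f_0+A\varphi$ is $1$-Lipschitz.*

*Proof.* For (a), we may assume by thresholding that $\varphi$ is Boolean. By the triangle inequality we may ignore the interiors of the paths. Consider a block of chain $i$, and let $M$ be the number of variables of $E$. By (5) and the width bound, there are four cases.

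- If $\mathrm{hi}=\mathrm{lo}=0$, then every $\varphi_x=0$ and $\Psi\ge0$.
- If $\mathrm{hi}=\mathrm{lo}=1$, then every $\varphi_{x'}=1$ and $\Psi\ge\sum_x(2N^\gamma-u_x)(1-\varphi_x)\ge0$.
- If $\mathrm{hi}=0$ and $\mathrm{lo}=1$, then $\Psi\ge-c-\sum_xu_x+2N^\gamma M\ge0$.
- If $\mathrm{hi}=1$ and $\mathrm{lo}=0$, the last sum in $\Psi$ pays for replacing each $\varphi_{y'}$ by $\varphi_y$. Hence $\Psi\ge\min E_{z^{(i)}}\ge z_iN$.

Thus all terms of $\Phi_i$ are nonnegative. If $y_i=0$, the sequence $1,\mathrm{hi}_1,\mathrm{lo}_1,\dots,\mathrm{hi}_k,\mathrm{lo}_k$ falls from $1$ to $0$ somewhere, at a cost of at least $z_iN$. So $\Phi_i\ge Nz_i(1-y_i)$, and
$$\Phi\ge\frac N{\kappa'}\min E'_z\ge\frac{NK}{\kappa'}.$$

For (b), give the outer variables the values of a Boolean minimizer of $E'_z$. If $y_i=1$, set all of chain $i$ to $1$, so that $\Phi_i=0$. If $y_i=0$, take a minimizer $\varphi^*$ of $E_{z^{(i)}}$, and in block $j$ set
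$$\mathrm{lo}=1-j/k,\qquad\mathrm{hi}=\mathrm{lo}+1/k,\qquad\varphi_x=\varphi_{x'}=\mathrm{lo}+\varphi^*_x/k .$$
Each block then has $\Psi=E_{z^{(i)}}(\varphi^*)/k$, so $\Phi_i\le z_iN+N^{1-\delta}$.

Extend $\varphi$ along each path with at most one jump. Consecutive edges permit jumps in opposite directions, so this can be done monotonically. In the outer drawing, put all jumps in stage $2$. By (4),
$$\Phi\le\frac N{\kappa'}\min E'_z+K^{1+\gamma'}N^{1-\delta}\le\frac{NK}{\kappa'}\big(K^{-\delta'}+K^{2\gamma'}N^{-\delta}\big)\le\frac{NK}{2\kappa'}.$$

It remains to check that $f=f_0+A\varphi$ is $1$-Lipschitz. Its values lie in $[0,2]$, so only pairs at distance less than $2$ matter. Such points lie on equal or consecutive levels. Adjacent pairs are handled by monotonicity. The axes of different chains are at least $4$ apart, so any remaining pair lies in one block or in one stage.

Within a block, $A\varphi$ varies by at most $A/k=s$, and Lemma 7 gives the required inequality. Within stage $i$, points on different paths are at least $4$ apart unless their addresses agree outside coordinate $j_i$. That happens only in the first or last stage, on paths with a common endpoint. There $\varphi$ is constant, and $f_0$ is $1$-Lipschitz. ∎

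*Proof of the lower bound in Theorem 2.* On monotone assignments, every difference along an edge has a known sign. There $\Phi$ is affine:
$$\Phi(\varphi)=\lambda_0+\sum_x\lambda_x\varphi_x .$$
Each $\lambda_x$ depends on at most one bit of one string $z^{(i)}$. Moreover, $\lambda_0$ and $\sum_x\lambda_x$ depend on none of these bits. Both facts use that each $z^{(i)}$ has a fixed number of ones, which makes $c$ and $\sum_xu_x$ in each block constant.

Let $\mu_x$ be $1$ plus the largest possible value of $|\lambda_x|$. There are at most $kK^{1+\gamma'}$ blocks, and outer paths have length $O(k)$. The size and width bounds therefore give
$$Z:=\sum_x\mu_x=O\big(kK^{1+2\gamma'}N^{1+2\gamma}\big).$$

Let $X=x$ with probability $\mu_x/Z$. This marginal does not depend on the hidden strings. Given $X=x$, let $Y=f_0(x)+A$ with probability $(1-\lambda_x/\mu_x)/2$, and let $Y=f_0(x)$ otherwise. For monotone $\varphi$,
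$$\mathrm{err}(f_0+A\varphi)=\frac AZ\sum_x\Big(\frac{\mu_x-\lambda_x}2+\lambda_x\varphi_x\Big)=c_*+\frac AZ\,\Phi(\varphi),$$
where $c_*$ is a fixed constant.

Conversely, let $f$ be $1$-Lipschitz, and let $\varphi$ be $(f-f_0)/A$ truncated to $[0,1]$. Then $\varphi$ is monotone, because adjacent points are at distance $1$. Truncation cannot increase the loss, so $\mathrm{err}(f)\ge\mathrm{err}(f_0+A\varphi)$.

The hypothesis of Claim 8 holds with probability $1-o(1)$. When it does, the optimal errors for $b=0$ and $b=1$ lie on opposite sides of a fixed interval of length
$$\frac AZ\cdot\frac{NK}{2\kappa'}=\Omega\big(R^{-1}K^{-3\gamma'}N^{-2\gamma}\big)=\Omega\big(R^{-1-5d\gamma}\big).$$

Now multiply all distances by $\eta=\min\{1/(Ck),1/(2L)\}$ and all labels by $L\eta$. After a translation the points lie in $[0,1]^d$. The labels lie in $[0,1]$, and $1$-Lipschitz functions become $L$-Lipschitz. The function from Claim 8(b) extends to a member of $\mathcal F_L$. Since $k\le2LR^\gamma$, we have $L\eta=\Omega(R^{-\gamma})$. The gap in $\mathrm{opt}$ is therefore $\Omega(R^{-1-6d\gamma})$, which exceeds $2\varepsilon$ for small $\varepsilon$. An estimator thus recovers $b$ with probability at least $2/3-o(1)$.

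Suppose it makes at most $\frac12N^{1-\gamma}K^{1-\gamma'}$ queries. Each can be answered from one bit of one $z^{(i)}$. Serve every $z^{(i)}$ by its own simulator, and serve $z$ by the outer simulator.

At most $\frac12K^{1-\gamma'}$ inner simulators receive more than $N^{1-\gamma}$ queries. By Theorem 4(c) and (4), the expected number of other inner simulators that read their bit is at most $K^{1+\gamma'}N^{-\delta}=o(K^{1-\gamma'})$. So with probability $1-o(1)$, the outer simulator receives at most $K^{1-\gamma'}$ queries and never reads $b$. For uniformly random $b$, the estimator then recovers it with probability at most $1/2+o(1)$, a contradiction.

Finally, $k\ge\min\{L,R\}\ge\Lambda\varepsilon R$. By the choice of $N$, $K$ and $R$,
$$Q_d(L,\varepsilon)\ge\tfrac12N^{1-\gamma}K^{1-\gamma'}\ge\Lambda^{d-3}\varepsilon^{-(d-5)+O(\gamma)},$$
where the constant in $O(\gamma)$ depends only on $d$. Choosing $\gamma$ small enough in terms of $d$ and $\alpha$ completes the proof. ∎
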